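# Convergence of Parallel Belief Propagation Is Undecidable Just Above Its Spectral Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Will Belief Propagation (BP) settle on a labeling of a given network? And can we find out in advance? For linearized BP, one eigenvalue gives the answer. For BP itself, a classical spectral bound guarantees convergence, but it is only sufficient.

This paper shows that no exact computable criterion exists, and that the classical bound is a sharp threshold for decidability. Fix any non-uniform, symmetric, doubly stochastic coupling matrix with positive rational entries. Then there is a single unweighted graph, arbitrarily close to the bound, on which it is undecidable whether BP converges for given rational explicit beliefs. Here BP is the standard parallel, undamped iteration from uniform messages, in exact arithmetic. The result holds already for two classes with arbitrarily weak homophily and almost uniform explicit beliefs. In that case, the threshold is exactly the point where the linearized message updates lose stability. For more than two classes, the explicit beliefs in our construction contain zeros.

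## 1. INTRODUCTION

Suppose that we know the classes of a few nodes in a network, and also how strongly the classes of neighbors attract or repel each other. *Belief Propagation* (BP) [13] spreads this knowledge by passing messages until they stop changing. On graphs with loops, they may never stop [12].

Gatterbauer, Günnemann, Koutra and Faloutsos [3] ask for necessary and sufficient conditions for convergence. Their setting is very restricted: all edges are undirected, and all share one coupling matrix $\mathbf H$. They find an exact spectral criterion for a linear approximation, called LinBP. For BP itself, they compare with the sufficient condition of Mooij and Kappen [11],

$$c(\mathbf H)\,\rho(\mathbf A_{\rm edge})<1 .$$

Here $c(\mathbf H)$ measures the coupling strength, and $\rho(\mathbf A_{\rm edge})$ is the growth rate of non-backtracking walks.

One could hope for an exact criterion at least in simple cases: for two classes with homophily, for weak couplings, or for graphs that barely violate the bound. This paper shows that there is none, even when all three restrictions hold together.

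**Contributions.**

*(1) A sharp threshold for every coupling matrix.* For every non-uniform positive rational $\mathbf H$ in the above setting and every $\delta>0$, convergence of parallel BP from uniform messages is undecidable on one fixed graph with $c(\mathbf H)\rho(\mathbf A_{\rm edge})<1+\delta$ (Theorem 3). Below 1, the answer is always "yes".

*(2) Computation with unknown speeds.* With a prescribed $\mathbf H$, we cannot design potentials that perform exact arithmetic. We therefore construct a smooth map such that *every* small perturbation with the same symmetries simulates a counter machine, for unbounded time (Proposition 9).

*(3) Directed computation on undirected edges.* We realize such a perturbation by BP with identical couplings on all edges (Lemma 11).

**Outline.** Sect. 2 reviews BP, and Sect. 3 states the main theorem. Sect. 4 builds the machine, and Sect. 5 builds the graph. Sect. 6 gives consequences, Sect. 7 discusses related work, and Sect. 8 concludes. All proofs are in Appendix B.

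## 2. BELIEF PROPAGATION

Let $G$ be a finite simple graph, and let there be $k$ classes. A *coupling matrix* $\mathbf H$ is a symmetric, doubly stochastic $k\times k$ matrix with positive rational entries. Each node $s$ has a rational probability vector $\mathbf e_s$ of *explicit beliefs*. Messages start uniform and are updated in parallel:

$$m^{(l+1)}_{st}(i)\propto\sum_j H(j,i)\,e_s(j)\prod_{u\in N(s)\setminus t}m^{(l)}_{us}(j). \tag{1}$$

The beliefs are $b^{(l)}_s(i)\propto e_s(i)\prod_{u\in N(s)}m^{(l)}_{us}(i)$. BP *converges* if all normalized messages converge.

PROBLEM 1 (CONVERGENCE). *Fix $\mathbf H$ and $G$. Given explicit beliefs $\mathbf E=(\mathbf e_s)$, decide whether BP converges.*

The matrix $\mathbf A_{\rm edge}$ is indexed by directed edges. Its entry $(st,us)$ is 1 if $u\ne t$, and all other entries are 0. The coupling strength is

$$c(\mathbf H)=\max_{i,i',j,j'}\tanh\Big(\frac14\ln\frac{H(i,j)H(i',j')}{H(i,j')H(i',j)}\Big). \tag{2}$$

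It is positive unless $\mathbf H$ is uniform.

PROPOSITION 2 (SPECTRAL BOUND [7, 11]). *If $c(\mathbf H)\rho(\mathbf A_{\rm edge})<1$, then BP converges for all explicit beliefs.*

Let $\hat{\mathbf H}$ be $\mathbf H$ with $1/k$ subtracted from each entry. The linearized message updates [3, Lemma 5] have spectral radius $\rho(\hat{\mathbf H})\rho(\mathbf A_{\rm edge})$. For $k=2$ we have $c(\mathbf H)=\rho(\hat{\mathbf H})$, so the spectral bound is exactly their stability condition.

## 3. THE THRESHOLD FOR DECIDABILITY

A two-counter machine is a finite program that can increment, decrement and zero-test two nonnegative integers. Fix such a machine $\mathcal M$ for which halting from the counter values $(n,0)$ is undecidable [10].

THEOREM 3 (SHARP THRESHOLD). *Let $\mathbf H$ be a non-uniform coupling matrix and let $\delta>0$. There are a finite simple bipartite graph $G$ with*

$$c(\mathbf H)\,\rho(\mathbf A_{\rm edge})<1+\delta,$$

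*a node $s_0$, an integer $P$, and a computable map $n\mapsto\mathbf E_n$ with the following properties.*

1. *If $\mathcal M$ halts on $n$, then BP converges on $\mathbf E_n$, and the top class of $s_0$ is eventually constant.*
2. *Otherwise, the belief of $s_0$ in one fixed class takes a value above 0.9 and a value below 0.1 in every $P$ consecutive iterations after the first $P$.*

*Hence Problem 1 is undecidable for $\mathbf H$ and $G$. If $k=2$, then $\mathbf E_n$ can be chosen uniform at all nodes of degree at least 2, and within $\delta$ of uniform at the leaves.*

EXAMPLE 4 (HOMOPHILY). *Let $\mathbf H=\left[\begin{smallmatrix}0.8&0.2\\0.2&0.8\end{smallmatrix}\right]$, so that $c(\mathbf H)=0.6$. BP converges on every graph with $\rho(\mathbf A_{\rm edge})<5/3$. On some graph with $\rho(\mathbf A_{\rm edge})<1.667$, its convergence is undecidable.*

## 4. COMPUTING WITH UNKNOWN SPEEDS

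Messages are bounded, so unbounded memory must be stored in very small quantities. These grow or shrink at rates that we can control only approximately. However, symmetry can force two rates to be *exactly equal*. This section shows that such equalities suffice.

### 4.1 Reflection programs

A *reflection program* has two registers $R_1,R_2\in\mathbb Z+\frac12$. Each non-halting line $\ell$ specifies a register $b$, a type $\tau\in\{0,1\}$, and two successors $\ell^+,\ell^-$. It selects the successor by the sign of $R_b$ and then sets $R_b\leftarrow\tau-R_b$.

Types $(0,0)$ in succession leave a register unchanged. Types $(0,1)$ add 1, and types $(1,0)$ subtract 1. Store a counter value $a$ as $a-\frac12$, so that the sign is a zero test. One step of $\mathcal M$ then takes four reflections of each register: two to read it and two to update it. We fix such a program for $\mathcal M$. Its lines alternate between the registers, and its first line $\ell_0$ is not halting.

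Reflections are useful because two of them, composed in opposite orders, give exactly inverse shifts. This holds even if we do not know their centers.

### 4.2 Cells and modes

We run the program on a finite set $I$ of *cells*. Each cell has a *depth*. A finite control with mode set $Q$ gives cell $i$ a speed $v_i(q)$ in mode $q$. The cell is

- *rising* if $v_i(q)=-1$;
- *parked* at depth 0 if $v_i(q)=0$;
- *sinking* if $v_i(q)>0$.

When a rising cell $i$ arrives at depth 0, the mode changes to $\mathrm{next}(q,i)$.

Each register has a *bank* of three cells. Their depths are $D<D+g_1<D+g_1+g_2$, and the register is encoded in the ratio $g_1/g_2$. Each non-halting line $\ell$ has two further cells, the *flags* $(\ell,+)$ and $(\ell,-)$. We fix an order on the flags.

Figure 1 lists the modes. Cells that are not mentioned have speed 1. In $\mathrm{wake}(\ell)$, the symbols $b$ and $\tau$ denote the register and type of $\ell$.

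| Mode | Bank $b$ | Flags | Next mode |
|---|---|---|---|
| $\mathrm{wake}(\ell)$ | all rise | $(\ell,\pm)$ parked | $\mathrm{first}(b,\tau,i)$ if cell $i$ arrives |
| $\mathrm{first}(b,\tau,i)$ | $i$ has speed 2; the other two rise | $+$ flags: 1; $-$ flags: 2 | $\mathrm{second}(b,\tau,j)$, where $j$ is the cell still rising |
| $\mathrm{second}(b,\tau,j)$ | $j$ rises; the other two have speed $2\cdot16^\tau$ | $+$ flags: 2; $-$ flags: 1 | race |
| race | | all rise | $\mathrm{reset}(\ell^\pm,\text{all other flags})$ if $(\ell,\pm)$ arrives |
| $\mathrm{reset}(\ell,U)$ | | first flag of $U$ rises; flags outside $U$ parked | $\mathrm{reset}(\ell,U\text{ without its first flag})$ |
| halt | | | none |

Figure 1: The modes. Here $\mathrm{reset}(\ell,\emptyset)$ stands for $\mathrm{wake}(\ell)$, or for halt if $\ell$ is the halting line.

An arriving cell never rises in the next mode. Every cell parked in the next mode was parked before or has just arrived.

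The modes "first" and "second" turn a bank upside down, which reflects $\log(g_1/g_2)$. They do not depend on the current line, so all lines use the same two reflections of a bank. Meanwhile, the depths of the flags remember the line. The race recovers the line together with the sign of the register.

The group $\Pi=S_3\times S_3$ permutes the cells within each bank and acts on the modes accordingly. It preserves $v$ and next.

### 4.3 A smooth map and its perturbations

Represent depth $D_i$ by $x_i=2^{-D_i}$, and mode $q$ by the unit vector $\mathbf 1_q\in\mathbb R^Q$. Fix three smooth functions:

- $S$ is odd and concave on $[0,\infty)$, with $S(y)=y$ on $[0,\frac12]$ and $S(y)=1$ for $y\ge\frac32$.
- $\chi$ is nondecreasing, vanishes for $y\le\frac14$, and satisfies $\chi(y)+\chi(1-y)=1$.
- $\psi$ is even with values in $[0,1]$. It is 0 for $|y|\le\frac1{16}$ and 1 for $|y|\ge\frac1{10}$.

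Let $\gamma_i(q)=2^{-v_i(q)}$ for sinking cells, and $\gamma_i(q)=2$ otherwise. Define $F(x,p)=(x',p')$ on $X=[-2,2]^{I\cup Q}$ by

$$
\begin{aligned}
x_i'&=S\big(x_i\,\bar\gamma_i(p)\big),\qquad \bar\gamma_i(p)=\sum_q\chi(p_q)\gamma_i(q),\\
p'&=\sum_q\chi(p_q)\Big[\mathbf 1_q+\sum_{i\text{ rising in }q}\psi(x_i)\big(\mathbf 1_{\mathrm{next}(q,i)}-\mathbf 1_q\big)\Big].
\end{aligned}\tag{3}
$$

Let $\mathsf f_i$ negate $x_i$. Let $\Gamma$ be the finite group generated by $\Pi$ and these flips. Then $F$ commutes with $\Gamma$. BP will give us $F$ only approximately, and with extra variables $z$. Norms below are Euclidean unless marked otherwise.

DEFINITION 5 (PERTURBATION). *Let $\Gamma$ act orthogonally on a further Euclidean space. Let $Z$ be an invariant compact convex subset of it with nonempty interior. An $\eta$-perturbation is a $C^2$ map $\Phi:X\times Z\to\mathbb R^{I\cup Q}\times Z$ that commutes with $\Gamma$, and such that $\Phi-(F,0)$ and its derivative have norm at most $\eta$.*

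We fix $\eta>0$ small enough for the proofs below. It depends only on $F$. Write $P_i=(\mathrm{id}-\mathsf f_i)/2$ for the projection onto the part that $\mathsf f_i$ negates.

DEFINITION 6 (SETTLED STATE). *A state $(x,p,z)\in X\times Z$ is* settled in mode $q$ *if $\|p-\mathbf 1_q\|_\infty<\frac15$, all parked cells have $x_i>0.9$, and all cells have $|P_iz|<x_i$. Its depths are $D_i=-\log_2x_i$.*

LEMMA 7 (ONE STEP). *Suppose that a state is settled and that all its rising cells have $x_i\le\frac1{16}$. Then any $\eta$-perturbation maps it to a state settled in the same mode, and changes each depth by at most 40.*

The next lemma says that the error of an entire phase is bounded, however long the phase lasts.

LEMMA 8 (ONE PHASE). *For each $\eta$-perturbation there are a constant $K$ and* true speeds *$\tilde v_i(q)$ with the following properties.*

1. *They vanish for parked cells and are within $10^{-4}$ of $v_i(q)$. Moreover, $\tilde v_{\pi i}(\pi q)=\tilde v_i(q)$ for all $\pi\in\Pi$.*
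2. *Take a state settled in $q$ and a rising cell $i$. Put $q'=\mathrm{next}(q,i)$, $T=D_i/|\tilde v_i(q)|$ and $D_j'=D_j+\tilde v_j(q)T$. Suppose that $D_i\ge K$, and that $D'_j\ge K$ for each $j\ne i$ that rises in $q$ or $q'$. Then the orbit reaches a state settled in $q'$ whose depths are within $K$ of $D'$.*
3. *On the way, $p$ stays within $\frac15$ of $\mathbf 1_q$ up to some time, and within $\frac15$ of $\mathbf 1_{q'}$ from two steps later. At the step in between, it is within $\frac15$ of the segment joining them.*

For bank $b$ and type $\tau$, let $\kappa_1$ be the true speed of the bank's sinking cell in $\mathrm{first}(b,\tau,i)$, divided by the absolute true speed of its rising cells. Define $\kappa_2$ in the same way for $\mathrm{second}(b,\tau,j)$. By symmetry, these numbers do not depend on $i$ or $j$. Put $c_{b,\tau}=\log_2(\kappa_2/\kappa_1)$, which is within 0.01 of $4\tau$. The *reading* of bank $b$ is

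$$\zeta_b=\frac{\log_2(g_1/g_2)-c_{b,0}/2}{c_{b,1}-c_{b,0}} . \tag{4}$$

PROPOSITION 9 (SIMULATION). *For each $\eta$-perturbation there is an integer $g_{\min}$ with the following property. Call a state a* valid start for $n$ *if it is settled in $\mathrm{wake}(\ell_0)$ and both banks satisfy*

$$g_1,g_2>g_{\min},\qquad D>\frac{g_1+g_2}{40},\qquad|\zeta_b-R_b|<\frac18,$$

*where $(R_1,R_2)=(n-\frac12,-\frac12)$. The orbit of a valid start stays in $X\times Z$.*

1. *If $\mathcal M$ does not halt on $n$, then $p_{\rm halt}\le\frac15$ at all times.*
2. *If it halts, there is a time $r_0$ such that $p_{\rm halt}\le\frac15$ before $r_0$ and $p_{\rm halt}\ge\frac45$ at time $r_0+1$.*

## 5. FROM THE MACHINE TO A GRAPH

### 5.1 Reduction to two classes

Put $\theta=c(\mathbf H)$, and let

$$f(y)=\operatorname{artanh}(\theta\tanh y),\qquad \phi(y)=\tfrac12(1+\tanh y).$$

We will work with the recursion

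$$\mu^{(1)}_{st}=f(h'_s),\qquad \mu^{(l+1)}_{st}=f\Big(h_s+\sum_{u\in N(s)\setminus t}\mu^{(l)}_{us}\Big)\quad(l\ge1). \tag{5}$$

For $h'=h$, this is two-class BP with homophily, in half-log-odds form. The numbers $h_s$ are called *fields*. The separate first-step fields $h'_s$ are needed only for $k>2$.

LEMMA 10 (TWO-CLASS FORM). *There are $\alpha_{\rm L},\alpha_{\rm R}>0$ with rational squares such that the following holds. Let $G_0$ be bipartite, let $\alpha_s$ be the constant for the side of $s$, and fix a bound on the fields. Then one can attach leaves to $G_0$ to obtain a graph $G$ with this property. For all $h,h'$ within the bound that satisfy*

$$e^{2h_s}\in\alpha_s^{\deg_{G_0}(s)}\mathbb Q,\qquad e^{2h'_s}\in\alpha_s\mathbb Q, \tag{6}$$

*one can compute explicit beliefs for which BP on $G$ follows Eq. 5 on $G_0$. That is, for $l\ge1$ the belief of $s$ in a designated class is $\phi(h_s+\sum_u\mu^{(l)}_{us})$, and BP converges whenever $\mu$ does.*

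*For $k=2$, we have $\alpha_{\rm L}=\alpha_{\rm R}=1$. If also $h'=h$, no leaves are needed, and $\mathbf e_s$ has entries $\phi(\pm h_s)$.*

### 5.2 Hubs, links and paths

Finite sums of the form $\sum_\nu\mathbf o_\nu\phi(\mathbf u_\nu\cdot\xi+\beta_\nu)$ are dense in $C^1(X)$ [6]. Choose such a sum $\mathcal N$, with rational parameters, that is within $\eta/2$ of $F$ in value and derivative. Replace it by its average $|\Gamma|^{-1}\sum_{g\in\Gamma}g^{-1}\mathcal N(g\xi)$, which is at least as close. Now $\Gamma$ permutes the *neurons* $\nu$, with

$$\mathbf u_{g\nu}=g\mathbf u_\nu,\qquad \mathbf o_{g\nu}=g\mathbf o_\nu,\qquad\beta_{g\nu}=\beta_\nu .$$

Edges carry signals in both directions. To impose a direction, we arrange three copies of the neurons in a ring and let clocks activate one copy at a time. The *hubs* are the neurons $(\nu,\lambda)$ and clocks $\mathrm{clk}_\lambda$ for $\lambda\in\mathbb Z_3$, and one further hub called stop. Let $W$ be a large integer. The biases of the three kinds of hubs are $\beta_\nu-W$, $-W^2$ and $-W^6/2$, respectively. Figure 2 lists the undirected *links*.

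| Link $st$ | Weight $w_{st}$ | Delay $d_{st}$ |
|---|---|---|
| $(\nu',\lambda)$ and $(\nu,\lambda+1)$ | $\mathbf u_\nu\cdot\mathbf o_{\nu'}$ | 1 |
| $\mathrm{clk}_\lambda$ and $(\nu,\lambda)$ | $W$ | 1 |
| loop at $\mathrm{clk}_\lambda$ | $2W^2$ | 3 |
| stop and $(\nu,\lambda)$ | $W^6(\mathbf o_\nu)_{\rm halt}-W^3$ | 1 |
| stop and $\mathrm{clk}_\lambda$ | $-W^3$ | 1 |
| loop at stop | $W^9$ | 1 |

Figure 2: The links. They are invariant under $\Gamma$ and under rotation of $\lambda$.

**The graph $G_0$.** Let $L$ be a large even integer, and put

$$N_{st}=2\big\lfloor|w_{st}|\,\theta^{-d_{st}L}/4\big\rfloor .$$

Each hub $t$ becomes two nodes $t^+$ and $t^-$. Each link becomes bundles of $N_{st}$ internally disjoint paths of length $d_{st}L$:

- A positive link joins $s^+$ to $t^+$ and $s^-$ to $t^-$.
- A negative link joins $s^+$ to $t^-$ and $s^-$ to $t^+$.
- A loop becomes $N_{tt}/2$ cycles of that length at each copy of $t$.

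Finally, attach to each $t^\pm$ a number $N_0$ of pendant *input paths* of each of the lengths $L,2L,3L,4L$. The graph is simple and bipartite, and we put the hubs on its left side. All nodes except the ends of input paths have even degree.

Only those ends get nonzero fields $h_s$. Fields at $t^-$ are the negatives of those at $t^+$. Since $f$ is odd, mirror-image messages are opposite at all times. This is how homophily produces negative weights. The paths of one bundle carry equal messages, as do the two directions of a cycle.

**Rounds.** A path of length $j$ delays a signal by $j$ iterations and applies $f^j(y)=\operatorname{artanh}(\theta^j\tanh y)$. So the iterations split into $L$ independent sequences, one for each residue modulo $L$. Fix a residue, and call $r=\lfloor l/L\rfloor-1$ the *round*.

Let $y_t(r)$ be the sum of the messages into $t^+$. Let $\mu_{st}(r)$ be the message arriving on one path of the link $st$. For $r\ge3$,

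$$
\begin{aligned}
\mu_{st}(r)&=\operatorname{sgn}(w_{st})\operatorname{artanh}\big(\theta^{d_{st}L}(2a_{st}(r-d_{st})-1)\big),\\
y_t(r)&=h^*_t+\sum_sN_{st}\,\mu_{st}(r),\\
a_{ts}(r)&=\phi\big(y_t(r)-\mu_{st}(r)\big).
\end{aligned}\tag{7}
$$

The last line defines the *link activations* $a_{ts}$ in every round. The constant $h_t^*$ is the final total sent by the input paths. We choose it within $1/L$ of $\mathrm{bias}_t+\frac12\sum_sw_{st}$, with $e^{2h^*_t}$ rational, and with equal choices for equal targets. For fixed $W$ and $L\to\infty$,

$$y_t(r)=\mathrm{bias}_t+\sum_sw_{st}\,a_{st}(r-d_{st})+o(1),\qquad\mu_{st}(r)=o(1). \tag{8}$$

Both errors tend to zero in $C^1$, uniformly for activations in $[-1,2]$.

**States.** In round $r$, call the neurons with $\lambda\equiv r$ *active*, and put $a_\nu=\phi(y_{(\nu,r)}(r))$. The *nominal value* of an activation sent in round $r$ is

- $a_\nu$, if the sender is the active neuron $\nu$;
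- 1, if the sender is $\mathrm{clk}_{r+1}$;
- 0, otherwise.

The *state* after round $r$ is $(\xi,z)$, where $\xi=(x,p)=\sum_\nu\mathbf o_\nu a_\nu$. The vector $z$ lists all $a_\nu/W$, and all numbers

$$W^{12-j}\big(a_{st}(r-j)-\text{its nominal value}\big),\qquad 0\le j<d_{st}.$$

We index $\lambda$ relative to $r$, so that the update does not depend on $r$. Let $Z$ be the box in which the former entries lie in $[0,1/W]$ and the latter in $[-1,1]$.

LEMMA 11 (EMULATION). *For large $W$, and then large $L$, there is a computable $\eta$-perturbation $\Phi$ with the following property. If the state after a round $r\ge2$ lies in $X\times Z$, then the next state is its image under $\Phi$. The only exception is that the activations sent by stop may differ when $p_{\rm halt}>\frac14$.*

### 5.3 Starting and stopping

We keep the choices of $W$ and $L$ large, in this order. Let $G$ be obtained from $G_0$ by Lemma 10.

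LEMMA 12 (START). *For a sufficiently large $N_0$, independent of $n$, one can compute from $n$ fields that satisfy Eq. 6 and have absolute value below $\delta$, such that for each residue Eq. 7 holds and the state after round 2 is a valid start for $n$. For $k=2$, one can take $h'=h$.*

LEMMA 13 (STOP). *With these fields, if $\mathcal M$ halts on $n$, then the messages in Eq. 5 converge.*

LEMMA 14 (SPECTRAL RADIUS). *For large $L$, the graph $G$ satisfies $\theta\rho(\mathbf A_{\rm edge})<1+\delta$.*

Theorem 3 follows from these lemmas and Proposition 9.

## 6. ADDITIONAL CONSEQUENCES

COROLLARY 15 (NO EXACT CRITERION). *For $\mathbf H$ and $G$ as in Theorem 3:*

1. *It is undecidable whether the beliefs converge, and whether the top class of $s_0$ is eventually constant.*
2. *No first-order formula over the ordered field of reals, with rational coefficients, characterizes the explicit beliefs for which BP converges.*
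3. *No computable function of $\mathbf E$ bounds, for all convergent runs, the time after which the beliefs stay within 0.1 of their limits.*

Statements about the existence, uniqueness and Jacobian eigenvalues of BP fixed points are such formulas. So no finite combination of them is an exact criterion.

With many classes, LinBP can even be far inside its own convergence region. Its update matrix is $\hat{\mathbf H}\otimes\mathbf A-\hat{\mathbf H}^2\otimes\mathbf D$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices [3].

COROLLARY 16 (LINBP AND BP). *There is a graph such that, for every $\epsilon>0$ and all sufficiently large $k$, some $k\times k$ coupling matrix gives LinBP a spectral radius below $\epsilon$ while Problem 1 is undecidable. Here the explicit beliefs may contain zeros.*

## 7. RELATED WORK

**Convergence of BP.** Graphs with one loop were analyzed by Weiss [19]. Sufficient conditions for general graphs come from Gibbs uniqueness [17] and from contraction [7, 11]. Under two-class homophily, BP converges from suitable initial messages if all explicit beliefs favor the same class [2, 9]. Theorem 3 shows how much changes when they conflict. Recent work studies the structure of the set of binary fixed points [18]. We know of no published undecidability result for the convergence of BP. The form of Theorem 3 is inspired by Sly's theorem [16], in which a correlation-decay threshold also marks the onset of NP-hardness.

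**Universality of neural networks.** Siegelmann and Sontag [14] simulate Turing machines by directed networks with exact weights and saturated-linear units. Kilian and Siegelmann [8] extend this to sigmoids by means of "alarm clock" machines. Storing numbers in the timing of very small activations is their idea, and theirs is the closest predecessor of Sect. 4. That symmetry keeps invariant subspaces intact under perturbation is familiar from heteroclinic cycles [5]. Sect. 4 adds the banks, reflections and flags, which make the actual values of the speeds irrelevant.

**Symmetric networks.** Symmetric threshold networks with unit delays have periods at most 2 [4]. Šíma, Orponen and Antti-Poika [15] use clocks to make symmetric networks simulate asymmetric ones, and our gating follows that idea. Here the clock is part of the graph and comes from its unequal path lengths. Removing negative weights by a double cover is standard.

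## 8. CONCLUSIONS

This paper settled whether parallel BP admits an exact computable convergence criterion in the setting of [3]. For every non-uniform positive rational coupling matrix, it does not, and the failure begins immediately above the known spectral bound.

The theorem is a worst-case statement. Its graphs have large degrees, and its explicit beliefs satisfy exact symmetries. It does not cover damping, other schedules, or noisy inputs. The smallest maximum degree at which undecidability appears remains open.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n$ | input of the counter machine |
| $l$, $r$ | iteration of BP; round, or step of $\Phi$ |
| $\omega=(x,p,z)$ | state: cells, mode vector, extra variables |
| $v$, $\tilde v$ | nominal and true speeds |
| $g_1,g_2,\zeta_b$ | gaps and reading of a bank |
| $h$, $y$, $a$ | field, total input, activation |

The objects are fixed in the order $F,\ \eta,\ \mathcal N,\ W,\ L,\ K,\ g_{\min},\ N_0$. None of them depends on $n$.

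## B. PROOFS

### B.1 Proof for Sect. 2

PROOF OF PROPOSITION 2. We recall the argument to show that zeros in $\mathbf E$ are harmless. By Birkhoff's theorem [1], $\mathbf H$ contracts Hilbert's projective metric by the factor $c(\mathbf H)$, and so does its restriction to the support of $\mathbf e_s$. The metric is subadditive under entrywise products. So the vector of distances between successive messages satisfies $\mathbf d^{(l+1)}\le c(\mathbf H)\mathbf A_{\rm edge}\mathbf d^{(l)}$, and is summable. □

### B.2 Proofs for Sect. 4

PROOF OF LEMMA 7. We first prove a slightly more general claim.

> (∗) Suppose that $|P_iz|<x_i$ and $\bar\gamma_i(p)\in[2^{-33},3]$. Put $\gamma=S(x_i\bar\gamma_i(p))/x_i$. Then $\gamma\in[2^{-36},3]$, and the next state satisfies $|x'_i/x_i-\gamma|\le2\eta$ and $|P_iz'|<x'_i$.

Concavity gives $S(y)/y\in[\frac16,1]$ on $(0,6]$, which bounds $\gamma$. The map $\Psi=\Phi-(F,0)$ is $\eta$-Lipschitz and commutes with $\mathsf f_i$. Hence

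$$|P_i\Psi(\omega)|=\tfrac12|\Psi(\omega)-\Psi(\mathsf f_i\omega)|\le\eta|P_i\omega|\le2\eta x_i .$$

This proves (∗) when $4\eta<2^{-36}$.

Under the hypotheses of the lemma, $\bar\gamma_i(p)=\gamma_i(q)$. Moreover, $F$ sends $p$ to $\mathbf 1_q$ and each parked cell to 1. The lemma follows from (∗). □

PROOF OF LEMMA 8. Constants in $O(1)$ may depend on $\Phi$, but not on the state or on $K$. Constants in $O(\eta)$ depend only on $F$.

*Step 1: a fixed point for each mode.* Let $Y_q$ consist of the states in $X\times Z$ with $\|p-\mathbf 1_q\|_\infty\le\frac15$, with $x_j\ge0.9$ for parked $j$, and with $\mathsf f_j\omega=\omega$ for all other $j$. This set is compact and convex. It is nonempty, since averaging over $\Gamma$ gives an invariant point of $Z$.

The map $F$ is constant on $Y_q$. So $\Phi$ maps $Y_q$ into itself and is $\eta$-Lipschitz there. Let $\omega_q$ be its unique fixed point. Uniqueness gives $\pi\omega_q=\omega_{\pi q}$ for $\pi\in\Pi$.

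*Step 2: the true speeds.* Let $j$ be a cell that is not parked, and put

$$M_j(\omega)=\int_0^1D\Phi\big(\mathsf f_j\omega+t(\omega-\mathsf f_j\omega)\big)\,dt .$$

Then $P_j\Phi(\omega)=M_j(\omega)P_j\omega$. The matrix $M_j(\omega)$ commutes with $\mathsf f_j$ and is Lipschitz in $\omega$. On the range of $P_j$, it is within $\eta$ of $\gamma$ times the projection onto the $x_j$-axis. Here $\gamma$ is as in (∗), extended continuously to $x_j=0$.

Write $P_j\omega=x_j(1,\sigma)$, with *slope* $\sigma=P_jz/x_j$. For $|\sigma|\le1$, define $\kappa$ and $\sigma'$ by

$$M_j(\omega)(1,\sigma)=\kappa(\omega,\sigma)\,\big(1,\sigma'(\omega,\sigma)\big).$$

Suppose that $\gamma\ge2^{-36}$. Then $|\kappa-\gamma|\le2\eta$. Also, $\sigma'(\omega,\cdot)$ has size and Lipschitz constant $O(\eta)$, so it is a $\frac12$-contraction of the unit ball. On this range of states, $\sigma'$ and $\log\kappa$ are Lipschitz in $(\omega,\sigma)$.

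Let $\sigma_*$ be the fixed point of $\sigma'(\omega_q,\cdot)$, and define

$$\tilde v_j(q)=-\log_2\kappa(\omega_q,\sigma_*).$$

Since $\gamma=\gamma_j(q)$ at $\omega_q$, we have $\tilde v_j(q)=v_j(q)+O(\eta)$. The whole construction commutes with $\Pi$. This proves part 1.

*Step 3: errors are summable.* Start at time 0. Let $T_*$ be the first time at which a rising cell exceeds $\frac1{16}$. By Lemma 7, the state is settled up to time $T_*$. By (∗), rising cells grow by a factor $2\pm2\eta$ per step, and sinking cells shrink by a factor of at most 0.6. Hence

$$\sum_{r\le T_*}\ \sum_{j\text{ not parked}}x_j(r)=O(1).$$

Let $\bar\omega\in Y_q$ be the average of $\omega$ over the group generated by the flips of the cells that are not parked. Then $|\omega-\bar\omega|\le\sum_j|P_j\omega|\le2\sum_jx_j$, with sums over those cells. Also $|\bar\omega-\omega_q|\le|\omega-\omega_q|$. Comparing $\Phi(\omega)$ with $\Phi(\bar\omega)$ gives

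$$|\omega(r+1)-\omega_q|\le\eta\,|\omega(r)-\omega_q|+O(1)\sum_jx_j(r).$$

Thus $\sum_{r\le T_*}|\omega(r)-\omega_q|=O(1)$. Each slope satisfies

$$|\sigma(r+1)-\sigma_*|\le\tfrac12|\sigma(r)-\sigma_*|+O(1)\,|\omega(r)-\omega_q|,$$

so its errors also have sum $O(1)$. Summing $\log_2\kappa(\omega(r),\sigma(r))$ now gives

$$D_j(r)=D_j+\tilde v_j(q)\,r+O(1)\qquad(r\le T_*).$$

For large $K$, it follows that the arriving cell is $i$ and that $T_*=T+O(1)$. Every other cell that rises in $q$ or $q'$ then has depth at least $K-O(1)$.

*Step 4: the switch.* At time $T_*+1$, we have $x_i>\frac1{10}$ and

$$p=(1-a)\mathbf 1_q+a\mathbf 1_{q'}+O(\eta)\quad\text{for some }a\in[0,1].$$

So $\chi(p_q)+\chi(p_{q'})=1+O(\eta)$, and $\chi$ vanishes on the other coordinates. In particular, (∗) still applies. We have $\psi(x_i)=1$, while $\psi$ vanishes on the other cells that rise in $q$ or $q'$. Eq. 3 therefore gives $p=\mathbf 1_{q'}+O(\eta)$ at time $T_*+2$.

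For large $K$, this persists until time $T_*+12$. During these steps, a cell parked in $q'$ satisfies $x'_j\ge\min(1.3x_j,0.95)$, because $S(y)\ge\min(2y/3,1)$. So the state at time $T_*+12$ is settled in $q'$. These twelve steps change each depth by $O(1)$. Parts 2 and 3 follow for large $K$. □

PROOF OF PROPOSITION 9. Each line takes a bounded number of phases, and the lines alternate between the banks. We take $g_{\min}$ much larger than $K$ and show the following by induction. When a bank is about to be used, after $j$ earlier uses,

$$g_1,g_2\ge\tfrac12g_{\min}\,1.9^{\,j},\qquad D\ge\frac{g}{50},\qquad|\zeta_b-R_b|\le\frac14,\quad\text{where } g=g_1+g_2. \tag{9}$$

Lemma 8 requires certain depths to be at least $K$. In the calculations below, each of them is at least a fixed multiple of $g_{\min}$, minus $O(K)$. So the lemma always applies.

*Holding a gap.* Two cells of one bank that have the same nominal speed can be swapped without changing the mode. They therefore have the same true speed. Their difference in depth changes by only $O(K)$ during the phase.

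*Reflecting a bank.* After "wake", the depths in the bank are $0$, $g_1$ and $g_1+g_2$. After "first", they are $\kappa_1g_1$, $0$ and $g_2$. After "second", they are $\kappa_1g_1+\kappa_2g_2$, $\kappa_2g_2$ and $0$. All of this holds up to $O(K)$. The new gaps are thus

$$g_1'=\kappa_2g_2+O(K),\qquad g_2'=\kappa_1g_1+O(K).$$

Since $\kappa_1,\kappa_2>1.99$, the first condition of Eq. 9 persists. By Eq. 4,

$$\zeta_b'=\tau-\zeta_b+O\big(K/\min(g_1,g_2)\big).$$

The errors while the bank is idle have the same order. Over the entire run, all errors sum to $O(K/g_{\min})<\frac18$. This gives the third condition.

*The race.* The third condition implies $|\zeta_b|\ge\frac14$. So $g_1-g_2$ has the sign of $R_b$, and $|g_1-g_2|\ge0.3g$.

When the race begins, the flags $(\ell,+)$ and $(\ell,-)$ have depths $g_1+2g_2$ and $2g_1+g_2$. The flags of other lines have these depths plus $D$. These statements hold up to a relative error of $10^{-3}$ and an additive error $O(K)$.

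Let $V\in[g,\frac32g]$ be the smaller of the first two values. It belongs to the flag $(\ell,\operatorname{sign}R_b)$. When that flag arrives, every other flag has depth at least

$$0.999\,(V+g/50)-1.002\,V-O(K)\ge g/100 .$$

So the race selects the correct next line. The reset modes then bring up the remaining flags one at a time.

During the race, the top cell of the bank sinks to depth at least $0.98g$, while $g_1'+g_2'\le33g$. The bank keeps sinking until its next use. This gives the second condition of Eq. 9.

The orbit therefore follows the program, and enters the mode halt exactly when $\mathcal M$ halts. Part 3 of Lemma 8 gives the claims about $p_{\rm halt}$. By Lemma 7, an orbit settled in halt remains settled. □

### B.3 Proofs for Sect. 5

PROOF OF LEMMA 10. Take classes $i,i',j,j'$ that attain the maximum in Eq. 2. Write the corresponding submatrix as $\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$, and put

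$$\alpha_{\rm L}=\sqrt{\frac{ab}{cd}},\qquad\alpha_{\rm R}=\sqrt{\frac{ac}{bd}} .$$

Support the explicit beliefs of left nodes on $(i,i')$, and those of right nodes on $(j,j')$. Then only the ratio of two entries of each vector matters.

From left to right, Eq. 1 maps a ratio $\varrho$ to $(a\varrho+c)/(b\varrho+d)$. Since $\sqrt{ad/(bc)}=(1+\theta)/(1-\theta)$, direct substitution gives

$$\frac{a\varrho+c}{b\varrho+d}=\alpha_{\rm R}\,e^{2f(y)}\qquad\text{when }e^{2y}=\alpha_{\rm L}\varrho. \tag{10}$$

From right to left, the same holds with $b,c$ exchanged and with L, R exchanged. Write the ratio of a message into $s$ as $\alpha_se^{2\mu}$.

Give $s$ the explicit belief ratio $e^{2h'_s}/\alpha_s$. This is rational, and it gives the first update in Eq. 5. An added leaf sends ratio 1 initially and a constant ratio afterwards. The later updates are therefore correct if the ratios sent by the leaves of $s$ have product

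$$e^{2h_s-2h'_s}\,\alpha_s^{\,1-\deg_{G_0}(s)} .$$

This number is rational by Eq. 6, and it lies in a fixed compact subset of $(0,\infty)$.

The two columns of $\mathbf H$ for the classes of $s$ are different and have equal sums. So each of them exceeds the other in some row. By mixing those two rows, a leaf with rational explicit beliefs can send any rational ratio in an interval around 1. A fixed number of leaves thus gives the required product.

The formula for the beliefs follows by substitution. All messages on $G$ are continuous functions of the preceding $\mu$, which gives the claim about convergence. For $k=2$, we have $a=d$ and $b=c$, and the product is 1 when $h'=h$. □

PROOF OF LEMMA 11. Write $y_t$ in Eq. 7 as the affine part of Eq. 8 plus its exact error term, and express both through $z$. Then make two substitutions in the affine parts.

- For the neurons that become active, replace $\sum_{\nu'}(\mathbf u_\nu\cdot\mathbf o_{\nu'})a_{\nu'}$ by $\mathbf u_\nu\cdot\xi$.
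- For stop, replace $\sum_\nu(\mathbf o_\nu)_{\rm halt}a_\nu$ by $\vartheta(p_{\rm halt})$. Here $\vartheta\le\frac13$ is a smooth computable function that equals the identity on $[-2,\frac14]$.

This defines a smooth map $\Phi$ on all of $X\times Z$. It commutes with $\Gamma$, which permutes the coordinates of $z$. On actual states, it agrees with the recursion as claimed.

The dimension of $Z$ does not depend on $W$ or $L$. By Eq. 8, it therefore suffices to bound $\Phi-(\mathcal N,0)$ in the limit $L=\infty$. Weights are $O(W^9)$, and deviations from nominal values are coordinates of $z$ times at most $W^{-10}$. So deviations contribute $O(1/W)$ to each $y_t$, in $C^1$. The new values of $y_t$ are:

| Hub | $y_t$ |
|---|---|
| neuron that becomes active | $\mathbf u_\nu\cdot\xi+\beta_\nu+O(1/W)$, in $C^1$ |
| any other neuron | $-W+O(1)$ |
| clock | $\pm W^2+O(W)$, with $+$ exactly when its nominal value is 1 |
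| stop | at most $-W^6/6+O(W^3)$ |

The first row shows that the new $\xi$ is $\mathcal N(\xi)+O(1/W)$ in $C^1$. It also shows that the new entries $a_\nu/W$ are $O(1/W)$ in $C^1$. Activations sent by active neurons have zero deviation in the limit.

In the other rows, the derivatives of $y_t$ are polynomial in $W$. Both $\phi'(y_t)$ and the deviation of $\phi(y_t)$ from its nominal value are $O(e^{-W})$. So these scaled deviations tend to zero in $C^1$.

Finally, each older clock entry of $z$ is a previous entry divided by $W$. Thus $\Phi\to(\mathcal N,0)$ in $C^1$, and the new $z$ lies in $Z$. Choose $W$, and then $L$, so that the distance is below $\eta/2$. □

PROOF OF LEMMA 12. *Real fields.* First allow real fields, with $h'=h$. In round $-1$, all messages into hubs are zero. For $j=0,\dots,3$, an input path of length $(j+1)L$ with end field $h$ contributes $f^{(j+1)L}(h)$ from round $j$ on, and zero before.

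So for large $N_0$, we can prescribe the total input to each hub separately for rounds $0,1,2$, and make it $h^*_t$ afterwards. This works for any fixed bounded range of inputs, with end fields of absolute value below $\delta/2$.

Choose $\xi^0=(x,p)$ with $p=\mathbf 1_{\mathrm{wake}(\ell_0)}$ and with all flags equal to 1. Choose the bank depths so that $\zeta_b=R_b$ and $D=g_1+g_2$. Make the gaps so large that changing each depth by at most 120 preserves the inequalities of Proposition 9. Prescribe the inputs as follows.

- In round 0, active neurons receive $\mathbf u_\nu\cdot\xi^0+\beta_\nu$, the hub $\mathrm{clk}_1$ receives $W$, and all other hubs receive $-W$.
- In rounds 1 and 2, each hub receives $h^*_t$. The clock loops still deliver zero, so each clock receives an additional $W^2$ if its nominal value is 1, and $-W^2$ otherwise.

These inputs are bounded independently of $n$. Fill in the missing clock history by its nominal values. By the estimates in the proof of Lemma 11, each of these three rounds applies an $\eta$-perturbation. The first is applied to $\xi^0$ and an arbitrary $\Gamma$-invariant point of $Z$. By Lemma 7, the state after round 2 is a valid start.

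*Admissible fields.* Validity is an open condition on the state after round 2. Let $\mathcal A=\{y:e^{2y}\in\alpha_{\rm L}\mathbb Q\}$. This set is dense and closed under negation. By Eq. 10, even iterates of $f$ preserve it, and so do their inverses where defined.

At each $t^+$, approximate all but one of the $4N_0$ end fields by elements of $\mathcal A$. Solve for the last one so that the final total is exactly $h^*_t$. Since $4N_0-1$ is odd and $e^{2h^*_t}$ is rational, this field also lies in $\mathcal A$. Use the opposite fields at $t^-$. All other nodes have even degree and $h_s=0$. So the first condition of Eq. 6 holds.

For $k=2$, take $h'=h$. In general, take $h'=h$ at the ends of input paths. Elsewhere, take very small values $h'_s$ that satisfy Eq. 6. Choose them opposite on mirror-image nodes, equal on parallel paths of a bundle, and symmetric under reversal of each cycle. They enter the hub updates only before round 3. So Eq. 7 is unchanged, and by continuity all $L$ residues still have valid starts.

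*Computability.* The map $\Phi$ and its derivative are computable. The true speeds come from fixed points of contractions, so they are computable too. Validity can thus be confirmed by checking strict inequalities between computable numbers. Enumerate the fields that satisfy Eq. 6, the stated symmetries, the bound $\delta$ and the exact totals $h^*_t$. Run their validity checks in parallel. We have shown that one check succeeds. □

PROOF OF LEMMA 13. Fix a residue, and take $r_0$ from Proposition 9, counted in rounds. By Lemma 11, the actual states follow $\Phi$ through round $r_0$. In round $r_0+1$, they still do so except for the activations sent by stop, which are nonnegative. Since $p_{\rm halt}\ge\frac45$ in that round,

$$y_{\rm stop}(r_0+2)\ge\big(\tfrac45-\tfrac12\big)W^6-O(W^3).$$

Consider all choices of link activations in $[0,1]$ for three consecutive rounds. Let $\mathcal C$ be the convex subset in which the latest activations sent by stop are at least 0.9. The orbit is in $\mathcal C$ after round $r_0+2$.

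On $\mathcal C$ we have $y_{\rm stop}\ge0.9W^9-O(W^6)$, so $\mathcal C$ is invariant. Every other hub has a link to stop of absolute weight at least $W^3$, and its remaining terms are $O(W^2)$. Hence $|y_t|\ge W^3/2$ for all hubs, and the clocks have $y_t<0$.

Each new activation thus has partial derivatives $O(W^9e^{-W^3})$. So three rounds form a contraction of $\mathcal C$ in the maximum norm. All residues obey the same recursion, so they converge to the same fixed point. Every message in Eq. 5 is a continuous function of boundedly many recent activations and of constant fields. Hence all messages converge. □

PROOF OF LEMMA 14. Put $\Lambda=(1+\delta/2)/\theta$, and give a walk of length $j$ the weight $\Lambda^{-j}$. The link paths that leave a copy of hub $t$ have total weight

$$\sum_sN_{st}\Lambda^{-d_{st}L}\le\tfrac12\sum_s|w_{st}|\,(1+\delta/2)^{-L}.$$

This is below $\frac12$ for large $L$. A non-backtracking walk cannot return from a pendant tree. It therefore consists of complete link paths, apart from an initial and a final piece of bounded length. So the total weight of all non-backtracking walks is finite, and $\rho(\mathbf A_{\rm edge})\le\Lambda$. □

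### B.4 Proofs of the theorem and its corollaries

PROOF OF THEOREM 3. Take the fields of Lemma 12 and the corresponding explicit beliefs $\mathbf E_n$ of Lemma 10. Let $s_0=\mathrm{clk}_0^+$ and $P=4L$. Lemma 14 gives the spectral bound.

If $\mathcal M$ halts, BP converges by Lemmas 13 and 10. The proof of Lemma 13 shows that the total input of $s_0$ is eventually negative, so its top class is eventually constant.

Otherwise, Proposition 9 and Lemma 11 keep the states of all residues in $X\times Z$ forever. From round 3 on, the total input of $s_0$ is then $W^2+O(W)$ in every third round and $-W^2+O(W)$ in the others. This gives part 2.

For $k=2$, only leaves have nonzero fields, and $|\phi(h)-\frac12|\le|h|<\delta$. □

PROOF OF COROLLARY 15. Part 1 follows directly from Theorem 3. By Tarski's theorem, the truth of a first-order formula at a rational point is decidable, which gives part 2. Given a bound as in part 3, run BP past both this bound and $P$. Then observe $s_0$ for $P$ more iterations. Its belief varies by more than 0.8 exactly when $\mathcal M$ does not halt. This would decide halting. □

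PROOF OF COROLLARY 16. Take the graph of Theorem 3 for two classes with homophily and $\theta=\frac12$. For $k$ classes, put $\mathbf w=(1,-1,0,\dots,0)^\intercal$ and

$$\mathbf H=\tfrac1k\big(\mathbf 1\mathbf 1^\intercal+\tfrac12\mathbf w\mathbf w^\intercal\big).$$

With explicit beliefs supported on the first two classes, BP reproduces the two-class run. So Problem 1 is undecidable. On the other hand, $\rho(\hat{\mathbf H})=1/k$. The spectral radius of LinBP is thus at most $\rho(\mathbf A)/k+\rho(\mathbf D)/k^2$, which tends to zero. □
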